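# An Exact Algorithm for the Linear Exchange Model That Is Almost Optimal on Sparse Markets

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Abstract

Consider a linear exchange model with $n$ traders and goods in all. Suppose its endowments and utilities have $N$ nonzero entries, each an integer of at most $B$ bits. Eaves [1] found an equilibrium or a reduction in finitely many pivots. We show that, for every fixed $\varepsilon>0$, an exact equilibrium or a reduction can be found deterministically in

$$O\big(n\,(NB)^{1+\varepsilon}\big)\ \text{bit operations.}$$

When $N=O(n)$, merely writing the prices as fractions can take $\Omega(n^2B)$ bits, so on sparse markets the exponents are optimal up to $\varepsilon$. The algorithm is not strongly polynomial.

## 2. The Model

Trader $i$ owns $w_{ij}\ge0$ units of good $j$ and values a unit of it at $u_{ij}\ge0$. We assume that every good has positive supply $q_j=\sum_iw_{ij}$ and that every trader wants some good. Thus $n\le N$.

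An *equilibrium* is a nonzero price vector $p\ge0$ with bundles $x_i\ge0$ such that

- (a) $x_i$ maximizes $u_ix$ over $x\ge0$ with $px\le pw_i$;
- (b) $\sum x_i\le\sum w_i$.

A *reduction* is a nonempty proper set of traders, together with a set of goods, such that these traders own all of these goods and want no others.

We work on a random access machine with logarithmic cost. We take $N$ large in terms of $\varepsilon$, since for bounded $N$ the algorithm of [1] suffices.

## 3. Solution of the Model

We cap the prices, pay everyone a subsidy, and follow the market as the subsidy shrinks. This takes about $nB$ steps. Sections 3.2, 3.3 and 3.5 make each step almost linear in $N$. Section 3.4 lets most steps use short numbers.

### 3.1 A network

The nodes are the traders, the goods and a bank $0$. Arc $a$ runs from $a^-$ to $a^+$. There are at most $3N$ arcs, of two kinds.

- *Choice arcs* are $i\to j$ with $u_a=u_{ij}>0$, and $j\to0$ with $u_a=1$.
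- *Fixed arcs* are $j\to i$ with $c_a=w_{ij}>0$, and the subsidy arcs $0\to v$, $v\ne0$, with $c_a=t$.

A *$(t,\mu)$-solution* is a vector $\pi\ge0$ with $\pi_0=1$ and a circulation $f\ge0$ such that

$$
\begin{aligned}
&f_a=c_a\pi_{a^-}&&\text{on fixed arcs},\\
&u_a\pi_{a^-}\le\pi_{a^+},\quad f_a(\pi_{a^+}-u_a\pi_{a^-})=\mu\pi_{a^+}&&\text{on choice arcs}.
\end{aligned}\tag{$*$}
$$

For $t>0$ we require $\pi>0$. The *slack* of a choice arc is then $s_a=1-u_a\pi_{a^-}/\pi_{a^+}$.

The following is Theorem 1 of [1] in this notation.

**Theorem 1.** A $(0,0)$-solution in which some good has $\pi_j>0$ yields an equilibrium or a reduction.

*Proof.* Put $p_j=\pi_j$. No flow leaves the bank, so none enters it. Hence trader $i$ spends $pw_i$ and good $j$ receives $q_jp_j$.

Suppose every trader has $\pi_i>0$. Then wanted goods have positive prices, and $i$ spends only where $u_{ij}/p_j$ attains its upper bound $1/\pi_i$. So $x_{ij}=f_{ij}/p_j$ on the choice arcs, and zero elsewhere, is an equilibrium.

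Otherwise take the traders and goods with positive $\pi$. These traders want only these goods. Any other trader can pay only for goods of price zero, which receive nothing. He therefore has no income and owns none of the chosen goods. ∎

**Lemma 1.** (i) If $0\le3N\mu<t$, a $(t,\mu)$-solution exists.

(ii) Let $\pi,\pi'$ belong to a $(t,\mu)$-solution and a $(t',\mu')$-solution, with $t,t'>0$. If $0<\kappa\le1$ and $\kappa^2t>24N\max(\mu,\mu')$, then $\pi'\le(1+\kappa)^n\max(1,t'/t)\,\pi$.

In particular, all $(t,0)$-solutions have the same vector $\pi(t)$.

*Proof.* (i) Let $\mu>0$. For $0\le p\le1$, maximize

$$\sum_i pw_i\ln\pi_i+t\sum_v\ln\pi_v-\sum_jq_j\pi_j+\mu\sum_{\rm choice}\ln\Big(\frac{\pi_{a^+}}{u_a\pi_{a^-}}-1\Big).$$

This is strictly concave in $\ln\pi$, and its upper level sets are compact because $3N\mu<t$. So the maximizer is continuous in $p$, and Brouwer's theorem gives $p$ with $p_j=\pi_j$. The first order conditions are then $(*)$ with $f_a=\mu/s_a$.

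For $\mu=0$ take a limit. Every node has outflow at least $t$, which forces $\pi>0$, first at the goods and then at the traders.

(ii) Otherwise there is $m>(1+\kappa)\max(1,t'/t)$ such that $\pi'/\pi\ge m$ on a nonempty set $S$ and $\pi'/\pi\le m/(1+\kappa)$ off $S$. Choice arcs leaving $S$ have $s\ge\kappa/2$, so $f\le2\mu/\kappa$. Likewise those entering $S$ have $f'\le2\mu'/\kappa$.

Let $I,O$ be the flows on fixed arcs into and out of $S$. Then

$$m(I-6N\mu/\kappa)\le mO\le O'\le I'+6N\mu'/\kappa\le mI/(1+\kappa)+6N\mu'/\kappa.$$

As $I\ge t$, this contradicts the hypothesis. ∎

### 3.2 Searching along a segment

The notation of 3.2 and 3.3 is local to them, and $|\cdot|$ is the Euclidean norm.

Let $o$ be a point of an affine space and $y$ an affine map with $y(o)=0$. Let $H_0\ge H_1\ge\dots\ge H$ be finite convex functions with $H(o)=0$. Some points have *grades*. The point $o$ has grade $0$, a point of grade $i$ also has every larger grade, and $H_i=H$ at points of grade $i$. A subscript $i$ on an expression means that $H$ is replaced by $H_i$.

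Let $K$ be large. Call a number *small* if it is at most $K^C$, with $C$ an absolute constant.

A *probe* takes a point $x$ of grade $i$, a level $b$, and a function $J=H+(\text{affine in }y)+\zeta^2|y|^2$. It returns a point $x'$ of grade $i+1$. It achieves $J(x')\le b+1$ provided that $J(x)-b$ is small and some $w$ has $J_i(w)\le b$ with $\zeta|y(w)-y(x)|$ small.

**Lemma 2.** Let $1\le G\le K$, $|p|\le R$ and $1\le R\sqrt\kappa\le K^c$, with $K$ large in terms of $c$. A small number of probes, of grades $O_c(1)$, gives one of the following.

(a) Convex weights $\lambda_r$ on the points $x_r$ produced, including $o$, and $\tau\in[0,1]$, such that
$$\textstyle\sum\lambda_rH(x_r)+\kappa\,|\sum\lambda_ry(x_r)-\tau p|^2\le1-G.$$

(b) A vector $g$ with $|g|\le8K\sqrt\kappa$ such that, everywhere,
$$H_0+\langle g,y-p\rangle+|y-p|/R\ge-G-O_c(1).$$

*Proof.* **Sharpening.** Take a convex domain, an affine map $z$ on it, and a centre at which $z=0$ and $H_i\le0$. Call $g$ *$(\eta,G)$-valid* if some $g^*$ within $\eta$ of $g$ satisfies $H+\langle g^*,z\rangle\ge-G$ at all points that we produce.

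Given such a $g$, with $G$ small, put
$$\eta'=\frac{\eta}{K(G+6)},\qquad V=H+\langle h,z\rangle+\eta'^2|z|^2,$$
starting with $h=g$. Suppose a *finder* produces a point with $V\le-G-2$ whenever some point has $V_i\le-G-5$ and $\eta'|z|\le1$.

While the finder gives a point with $V\le-G-1$, add $2\eta'z/|z|$ to $h$. At such a point
$$\langle g^*-h,z\rangle\ge1+\eta'^2|z|^2\ge2\eta'|z|,$$
so $|g^*-h|^2$ falls by at least $4\eta'^2$. Thus $h$ stays valid and the number of updates is small.

At the end, $H_i+\langle h,z\rangle\ge-G-6$ wherever $\eta'|z|\le1$. Scaling any other point towards the centre gives
$$H_i+\langle h,z\rangle+(\eta/K)|z|\ge-G-6\quad\text{everywhere}.\tag1$$
By the separation theorem, $h$ is $(\eta/K,G+6)$-valid for all points of grade $i$.

Repeat until $\eta\le1/R$. In our uses this takes $O_c(1)$ stages, and $g$ moves by at most four times the initial $\eta$. Our finders produce only grades $i+O_c(1)$. We therefore give the stages decreasing values of $i$, so that each stage supplies the validity needed by the next.

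**The main loop.** Sharpen $g=0$ from $\eta_0=(G+1)\sqrt\kappa$, ending with $i=0$. The domain is the set of pairs $(v,\tau)$ with $0\le\tau\le1$, the map is $z=z_\tau=y(v)-\tau p$, and the centre is $(o,0)$. Cut off every loop at its proved bound. Then minimize the left side of (a) to within $1/2$. This is a convex quadratic program in a small number of variables.

If (a) is not obtained, the minimum exceeds $-G$. The scaling and separation used for (1) then show that $0$ was $(\eta_0,G)$-valid, for all produced points and all $\tau$. So the run was justified, and (1) at $\tau=1$ gives (b).

**The finder.** Try every $\tau$ in a geometric grid of ratio $1-1/(G+5)$, from $1$ to just below $1/(10\eta_0R)$. A pair with $V_i\le-G-5$ and $\eta'|z|\le1$ can be brought to the grid by scaling it towards the centre, or by raising $\tau$ to the least grid value. Since $|h|\le4\eta_0$, this gives $(w,\tau^*)$ with $V_i\le-G-4$ and $\eta'|z|\le2$.

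Put $A=4(\eta/\eta')^2$ and $J^\tau=H+\langle h,z_\tau\rangle+\eta^2|z_\tau|^2$. For $\tau\le\tau^*$, the point $w_\tau=o+(\tau/\tau^*)(w-o)$ has
$$H_i+\langle h,z_\tau\rangle\le0,\qquad \eta^2|z_\tau|^2\le A.$$
We find points $x$ with $J^\tau(x)\le A+1$ for $O_c(1)$ values of $\tau$, increasing by factors of $K$ up to $\tau^*$. By validity, $\eta|z_\tau(x)|$ is small at each such point. For $\tau\le1/(10\eta_0R)$ take $x=o$. The passage from $\tau$ to $\tau'=K\tau$ has two parts.

First, sharpen the zero vector for the function $H+\langle h,z_\tau\rangle-A-1$, the map $y-y(x)$ and the centre $x$. The zero vector is $(\eta,\text{small})$-valid, and here a single probe from $x$ is a finder. End at a grade large enough for the probes below. We get $e$ with $|e|\le4\eta$ such that $I=H+\langle h+e,z_\tau\rangle$ satisfies, at that grade,
$$I\ge-\text{small}-|z_{\tau'}|/R.\tag2$$
At $w_{\tau'}$ we have $I_i\le\text{small}+(K-1)\langle h+e,\tau p\rangle$. Applying (2) at $o$ and at $w_{\tau'}$ shows that $|\langle h+e,\tau p\rangle|$ is small. Hence $I_i+\eta^2|z_{\tau'}|^2\le b$ at $w_{\tau'}$, for a known small $b$.

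Second, starting from $x$, probe $I+\zeta^2|z_{\tau'}|^2$ at level $b$ for $\zeta=1/R,\,K/R,\dots$, ending with $\zeta=\eta$. By (2), $\zeta|z_{\tau'}|$ is small after each probe, so the next probe meets its conditions. After the last, $J^{\tau'}$ and $\eta|z_{\tau'}|$ are small. One more probe gives $J^{\tau'}\le A+1$. The bounds are thus reset at each passage.

At $\tau^*$, a final probe of $V$ gives $V\le-G-2$. ∎

### 3.3 Minimizing over coupled flows and tensions

Call a number *moderate* if its magnitude is at most $2^{O(\log^2N)}$, and *negligible* if it is at most $2^{-\Omega(\log^3N)}$. Put $\Lambda=2^{\lceil\log^2N\rceil}$ and $\Theta=2^{\lceil\log^3N\rceil}$. A *tension* is the vector of differences of a node function along the edges of a graph.

We use the following from [2, Section 3] for circulations, and from [3, Definition 5.2 and Theorem 5.4] for tensions.

> **Ratio oracle.** A graph with $M$ edges has lengths $l>0$ and gradients $h$ of polylogarithmically many bits, updated one edge at a time. After each update a deterministic structure designates a circulation (respectively, a tension) $a$. It returns $\langle h,a\rangle$ and an upper bound on $\|la\|_1$ whose quotient is within a factor $\alpha=M^{o(1)}$ of the most negative ratio $\langle h,\cdot\rangle/\|l\,\cdot\|_1$.
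>
> One may add a multiple of $a$, of length bound at most $1$, to a stored vector $X$, and one may read any $X_e$. The structure reports $e$ when $l_eX_e$ has moved by $\xi$ since $e$ was last updated or reported. For $M\le T\le M^{O(1)}$, any $T$ operations take time $T^{1+o(1)}\xi^{-O(1)}$.

In both constructions the choice of $a$ depends only on the updates, and not on $X$.

We need the oracle for coordinates multiplied by arbitrary scales $c_e>0$, where $l$, $1/l$ and $h$ are moderate in the scaled coordinates. Give $e$ the class $\lfloor\log_\Theta c_e\rfloor$. For each class $w$, form a minor on the classes $w-2,w-1,w$. For circulations, contract the lower classes and delete the higher ones. For tensions, do the reverse. In this minor use lengths $l_e\max(c_e,\Theta^{w-1})/\Theta^w$ and gradients $h_ec_e/\Theta^w$.

An optimal cycle or cut with largest class $w$ keeps its ratio in this minor, up to a negligible error. Conversely, a cycle or cut of the minor lifts with negligible entries outside it, relative to its length. Each edge lies in at most three minors. So we run one oracle per minor and take the best answer.

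**Layered spaces.** Fix an integer $d$, and let $M=k^d$ with $N\le M\le N^2$. Let $Z$ be the product of a scaled circulation space and a scaled tension space. Its coordinates are divided into *barrier coordinates* and *layers* $x_{-1},x_0,x_1,\dots$. The barrier coordinates and layer $-1$ together number at most $M$. Layer $j\ge0$ has at most $M/k^j$ coordinates, split into flows $x_j^f$ and tensions $x_j^t$.

Linear maps $P_j$ of norm at most $2$ define
$$m_j(x)=x_j^f-P_jx_j^t,\qquad Z_j=\{x\in Z:m_i(x)=0\text{ for all }i\ge j\}.$$
We require the following for $j\ge0$.

- **(L1)** $|x_j^t|\le|x_{j-1}|$ on $Z$.
- **(L2)** There is a linear map $R_j$ into $Z$ such that $R_je$ equals $-e$ on the flows of layer $j$, has norm at most $k|e|$ on layer $j-1$, and vanishes elsewhere.

These maps and their transposes must be computable in linear time.

**Objectives.** Let $\phi=-\ln$ on $[1/\Lambda,\Lambda]$, extended linearly with continuous derivative. An *objective of depth $j$* is a separable function $\Phi$ that does not involve layers $\ge j$. It is the sum of

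- a linear function;
- a term $\phi_e=\beta_e\phi(\pm x_e+\text{const})$, with $\beta_e\ge1$, for each barrier coordinate;
- square terms on each layer $i<j$, with coefficients in $[0,2\ell_i^2]$, and in $[0,\ell_i^2]$ if $i=j-1$.

The numbers $\ell_i>0$ are part of the objective. All data, and all $1/\ell_i$, are moderate. Put
$$\operatorname{dist}(x,x')=\sum_e|\phi_e(x_e)-\phi_e(x'_e)|+\sum_{i<j}\ell_i\|x_i-x_i'\|_1.$$
Since $a+b+|a-b|=2\max(a,b)$,
$$\Phi(x)+\Phi(x')+\operatorname{dist}(x,x')\ \text{ is jointly convex.}\tag3$$

Let $S_j=Mk^{1-j}$, $Q_j=k^{\varepsilon_0C^j}$ and $\bar Q=Q_{d+2}$. Here $C$ is a large absolute constant, and $\varepsilon_0>0$ is fixed so that $\bar Q^{C(d+2)}\le k$.

**Lemma 3.** For $0\le j\le d+2$ there is a routine with the following properties. It takes an objective $\Phi$ of depth $j$, a moderate start $z$, a level $b$, and $s$ with $S_j\bar Q\le s\le S_j\bar QM^{o(1)}$. It returns $x\in z+Z_j$ with $\operatorname{dist}(z,x)\le\alpha_js$, where $\alpha_j=M^{o(1)}$.

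Moreover $\Phi(x)\le b+S_j/Q_j$, provided that $\Phi(z)\le b+S_jQ_j$ and some $w\in z+Z_j$ has
$$\Phi(w)+(\operatorname{dist}(z,w)-s)_+\le b,\qquad \ell_{j-1}^2|w_{j-1}-z_{j-1}|^2\le S_jQ_j.\tag4$$

At depth $0$, the point $x$ is obtained up to negligible error in $Mk^{O(1)}$ operations on numbers of polylogarithmic length. The exponent does not depend on $d$.

*Proof.* Write $S=S_j$, $Q=Q_j$, $\ell=\ell_{j-1}$, $m=m_j$ and $\delta=S/Q$. Return $z$ unless $\delta<\Phi(z)-b\le SQ$. Also return $z$ if any bound below that relies on (4) fails. We first treat function values as known.

**The last depth.** Here $S=1/k$ and $Z_j=Z$. Let $l_e$ be $|\phi_e'(z_e)|$ or $\ell_i$, as appropriate. Put $e=\Phi(z)-b$ and $\rho=e/s\in[1/k,1]$.

The function $\Phi+\rho\operatorname{dist}(z,\cdot)$ is convex by (3), and by (4) it is no larger at $w$ than at $z$. Hence
$$\langle\nabla\Phi(z),w-z\rangle+\rho\|l(w-z)\|_1\le0.$$
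The oracle therefore gives a step with linear gain $e$ and length $O(\alpha s)$. Since $\phi_e''\le(\phi_e')^2$, its second order cost is $O(\alpha^2s^2)=o(\delta)$.

**Removing the mismatch.** Let $j<d+2$ and $\kappa=10Q^2\ell^2k^2$. For $x\in z+Z_{j+1}$ put $x^R=x+R_jm(x-z)$, which lies in $z+Z_j$, and
$$\hat\Phi(x)=\Phi(x)+\langle\nabla\Phi(z),x^R-x\rangle+\frac{\ell^2|x_{j-1}-z_{j-1}|^2}{4Q^2}+\kappa|m(x-z)|^2.$$
Expanding the squares on layer $j-1$, which has at most $S$ coordinates, gives
$$\Phi(x^R)\le\hat\Phi(x)-\tfrac\kappa2|m(x-z)|^2,\qquad \operatorname{dist}(x,x^R)\le S+\tfrac\kappa2|m(x-z)|^2.\tag5$$
Also $\hat\Phi(z)=\Phi(z)$ and $\hat\Phi(w)\le\Phi(w)+\delta/4$.

**The loop.** Put $\theta=1/k$. Keep a point $x$, initially $z$, and a guess $u$, initially $0$, for $u^*=(w-z)^t_j$. By (L1), $|u^*|^2\le SQ/\ell^2$. Continue while
$$e=\hat\Phi(x)-b-\delta/4>\delta/2.$$
Each pass either reduces $e$ by the factor $1-\theta/4$ or improves $u$.

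Let $o=(1-\theta)x+\theta z$. If $\hat\Phi(o)\le\hat\Phi(x)-\theta e/4$, move to $o$. Otherwise let $w'=o+\theta(w-z)$. Convexity gives $\hat\Phi(w')\le\hat\Phi(x)-\theta e$. Applying (3) to the pairs $(x,x)$ and $(z,w)$ gives
$$\hat\Phi(w')+\operatorname{dist}(o,w')\le\hat\Phi(x)-\theta e+3\theta s.\tag6$$

Put $\upsilon=\theta\delta/(4Q)$ and $s_i=3\theta s(4\alpha_{j+1})^i$. On $o+Z_{j+1}$ define $y(v)=(v-o)_j$ and
$$H(v)=\frac{\hat\Phi(v)-\hat\Phi(o)-\kappa|m(v-o)|^2}{\upsilon},\qquad H_i=H+\frac{(\operatorname{dist}(o,\cdot)-s_i)_+}{\upsilon}.$$
Then $H$ is separable, and $H_i$ is convex by (3). Grade $i$ means distance at most $s_i$ from $o$. Take $K=6Q^3$.

A probe is one call of depth $j+1$ on $\upsilon J$, with $\ell_j=\zeta\sqrt\upsilon$ and distance parameter $3s_i$. To see this, note that for large $C$ small multiples of $\upsilon$ are at most $S_{j+1}Q_{j+1}$, while $S_{j+1}/Q_{j+1}\le\upsilon/2$. The distance to the comparison point grows by at most $s_i$ from the change of start. It grows by at most $S_{j+1}(1+Q_{j+1})\le s_i$ from the new layer.

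Apply Lemma 2 with $5\kappa/\upsilon$ in place of $\kappa$, and with
$$p=\theta(P_ju,u),\qquad R=\frac{5\theta\sqrt{SQ}}{\ell},\qquad G=\frac{\hat\Phi(o)-\hat\Phi(x)+\theta e/2}{\upsilon}.$$
Here $1\le G\le K$ and $R^2\kappa/\upsilon=1000kQ^5$, so the hypotheses hold with $c=O(1/\varepsilon_0)$.

In case (a), move to $x'=\sum\lambda_rx_r$. Since $m(p)=0$ and $\|m\|^2\le5$, we get $\hat\Phi(x')\le\hat\Phi(x)-\theta e/4$.

In case (b), the two bounds on $\hat\Phi(w')$ give $H_0(w')\le-G-Q$. Hence $\langle g,y(w')-p\rangle\ge1$. This says $\langle g',u^*-u\rangle\ge1$ for $g'=\theta(P_j^{\top}g^f+g^t)$, and
$$|g'|\le\Gamma=24\theta K\sqrt{5\kappa/\upsilon}.$$
Adding $g'/\Gamma^2$ to $u$ lowers $|u^*-u|^2$ by at least $\Gamma^{-2}$. In particular $|p|$ and $|y(w')-p|$ stay below $R$.

Thus (b) occurs at most $\Gamma^2SQ/\ell^2=O(kQ^{11})$ times, and there are $O(k\log Q)$ moves. It is essential that both counts are linear in $k$.

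**Distance.** We have $\operatorname{dist}(z,o)\le\operatorname{dist}(z,x)$ and $\hat\Phi(o)\le\hat\Phi(x)+\theta s$. In case (a), (3) gives $\hat\Phi(x')+\operatorname{dist}(o,x')\le\hat\Phi(o)+s_{O(1)}$. Summing over the moves and using (5),
$$\Phi(x^R)+\operatorname{dist}(z,x^R)\le\Phi(z)+M^{o(1)}s.$$
By (3), this holds along the whole segment from $z$ to $x^R$. As $\Phi(x^R)\le b+3\delta/4$, bisection finds a point of the segment with $b\le\Phi\le b+\delta$. Return it.

**Implementation.** A call makes at most $k\bar Q^C\le k^2$ subcalls. So there are at most $k^{j+1}$ calls of depth $j$, and at most $Mk^3$ oracle steps. Data grow by moderate factors from one depth to the next. Take $\xi=k^{-10}$.

Every point in a call is its start plus a combination, with coefficients in $[0,1]$, of the increments returned by its subcalls. An increment of depth $j$ is thus a combination of the oracle steps made during the call, plus an explicit vector on layers $\ge j-1$. We store the coefficients and this vector.

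One *master* oracle chooses the steps. For each depth we also keep $k^2+1$ copies of it. When a call ends, the copies for its depth replay the master's updates and add each step with its final coefficient. Copy $r$ pauses after the parent's $r$th subcall and catches up when the parent ends. Differences of consecutive copies then give any coordinate of any current point in $k^{O(1)}$ operations.

In a call of depth $j$, *mark* layers $\ge j-1$ and every coordinate reported in the replay of a descendant. Before each subcall, refresh the master's lengths and gradients on the marked coordinates. An unmarked coordinate has kept its master data and has moved a distance $O(\xi)$ in each increment. By induction on depth, the master data at the start of a call are correct to within $O(k^2\xi)l_e$. This is ample at the last depth.

To evaluate $\Phi$, let $h$ be the master's gradient at the start of a call. The call also returns the inner product of $h$ with its increment. The parent converts this to its own $h$, which differs only on marked coordinates. Then $\Phi(x)-\Phi(z)$ is $\langle h,x-z\rangle$ plus an explicit sum over the marked coordinates, with error
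$$O(k^2\xi)\cdot k^2\cdot kS=o(\upsilon).$$
Every test above tolerates such an error. Rounding coefficients to polylogarithmic length adds only negligible errors.

There are $Mk^{O(1)}$ marks in all, and each costs $k^{O(1)}$ operations. ∎

### 3.4 States and their precision

A *state* consists of $t,\gamma>0$, a vector $\pi>0$ with $\pi_0=1$, flows $f>0$ and errors $r$. We require that $F=f+r$ be a circulation, that $f_a=c_a\pi_{a^-}$ on fixed arcs, and that
$$\text{gap}:=\sum_{\rm choice}f_as_a+\sum_a\frac{r_a^2}{f_a+|r_a|}\le\gamma,\qquad f_as_a\ge\gamma N^{-O(1)}\ \text{ on choice arcs}.$$

The *scale* $\lambda_a$ is $f_a$ on a choice arc and $\sqrt{\gamma(f_a+\gamma)}$ on a fixed arc. Up to factors $N^{O(1)}$,
$$s_a\approx\gamma/\lambda_a,\qquad |r_a|\lesssim\lambda_a,\qquad f_a+|r_a|+\gamma\lesssim\lambda_a^2/\gamma.\tag7$$

Let $T$ be a maximum spanning tree for $\lambda$. For a node vector $m$, write $m^-$ for $(m_{a^-})_a$, and similarly $m^+$. If $F$ is any circulation, then $Fm^-+H$ is a circulation exactly when
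$$H_b=\sum_e\pm\big[H_e+F_e(m_{e^-}-m_{b^-})\big]\quad\text{for all }b\in T.\tag8$$
Here $e$ runs over the arcs off $T$ whose fundamental cycle contains $b$, and the sign is that of $b$ in the cycle. Every tree arc of that cycle has scale at least $\lambda_e$.

States are exact objects, but we store them in floating point. A *$P$-approximation* gives $t$ and $\gamma$, gives $f$ and $s$ with relative error $2^{-P}$, and gives $r_a$ to within $2^{-P}\sqrt{\gamma(f_a+\gamma)}$.

For a second state put $m=\pi'/\pi$ and $d_a=m_{a^+}-m_{a^-}$. A *$P$-record* of the passage consists of a $P$-approximation of the second state, $m$ with relative error $2^{-P}$, and each $d_a$ to within $2^{-P}\gamma/\lambda_a$.

The second state is *$R$-near* the first if

- $t,\gamma,\pi,f,s$ change by factors of at most $2^R$;
- $|d_a|\le2^R\gamma/\lambda_a$ on every arc;
- $t'=t$ or $t\le2^R\gamma$.

**Lemma 4.** Let $\mathcal S'$ be $R$-near $\mathcal S$, with $R\ge\log N$. Let $P'\ge P\ge CR$, for a large constant $C$. Suppose we have a $P'$-approximation of $\mathcal S$ and a $P$-record of the passage.

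Then $O(N\log N)$ operations at precision $P'$ give a $(P'-O(R))$-record of a passage from $\mathcal S$ to some $\mathcal S''$. This $\mathcal S''$ satisfies the equations of a state exactly, and its record agrees with that of $\mathcal S'$ to $P-O(R)$ bits.

*Proof.* Put $H=F'-Fm^-$. On fixed arcs this equals $r'-rm^-$, plus $t'-t$ on subsidy arcs. So $|H_a|\le2^{O(R)}\lambda_a$ on every arc, and we know $H_a$ to within $2^{O(R)-P}\lambda_a$.

Declare the stored values of $d$ on $T$, of $H$ off $T$, and of $r'$ on choice arcs to be exact. Then $m_0=1$ and (8) determine $m$ and $H$ everywhere. This defines $\mathcal S''$, whose slacks are $(sm^-+d)/m^+$.

Each $d_e$ is a sum of terms of size at most $2^{O(R)}\gamma/\lambda_e$. By (7), each term of (8) has size at most $2^{O(R)}\lambda_b$. So errors in the inputs, measured against these sizes, grow by at most $2^{O(R)}$. This proves both accuracy claims, provided that no larger terms enter the computation.

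Root $T$, and cover each fundamental path by $O(\log N)$ disjoint upward paths whose lengths are powers of two. Compute the sums of $d$ on all such paths by doubling. On each path, with lower end $v$, accumulate $\sum\pm F_e$ and $\sum\pm[H_e+F_e(m_{e^-}-m_v)]$. Pass these two sums to the two halves of the path, longest paths first. Differences of $m$ are always computed as sums of $d$ within the fundamental path, so no larger terms occur. ∎

### 3.5 One step

Let $\nu$ be a sufficiently small absolute constant, and $\delta=\nu^4$. The *box* of radius $\vartheta$ about $\bar\pi$ is given by $|\pi_v/\bar\pi_v-1|\le\vartheta$ for all $v$.

**Lemma 5.** Let a state have $\gamma\le N^2t$, and let $(\pi^c,f^c)$ be a $(t,\gamma/N^{10})$-solution. Suppose that $\pi$ and $\pi^c$ lie in a box of radius $\vartheta\le\delta/4$ about $\bar\pi$.

(i) $\pi^c_v/\pi_v=1+O(\sqrt{\gamma/t})$ for all $v$.

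(ii) There is an $O(\log N)$-near state with the same $t$ and with parameter $\gamma/2$, in the box of radius $\vartheta+1/N$. Its gap is at most $\gamma/4$, and its products $f's'$ are at least $\gamma N^{-c}$ for an absolute constant $c$. Given the old state and $\pi/\bar\pi$ to $2\log^3N$ bits, we find an $\Omega(\log^3N)$-record of the passage in $O(N^{1+\varepsilon/2})$ operations at polylogarithmic precision.

*Proof.* Scale money so that $\gamma=1$, and put $\omega=f+|r|+N^{-2}$.

**Moves.** A *move* is a triple $(y,h,\rho)$, with $y_0=0$ and $h=0$ on fixed arcs, such that $Fy^-+h+\rho-r$ is a circulation. The null move is $(0,0,r)$. A move leads to
$$\pi'=\pi(1+y),\qquad f'=f(1+y^-)+h,\qquad r'=\rho+ry^-,$$
which satisfy the equations of a state. Write $\Delta=y^+-y^-$. On choice arcs put $g=f+h$ and $\sigma=s+\Delta$, so that $s'=(\sigma+sy^-)/(1+y^+)$. Let
$$D=\sum\omega\Delta^2,\qquad E=\sum\rho^2/\omega,\qquad X=\sum_{\rm choice}(f\sigma+sg).$$
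Circulations are orthogonal to the tensions of $y$ and of $y^2$. Therefore
$$\sum g\sigma=X-\sum fs+\tfrac12\sum F\Delta^2+\sum(r-\rho)\Delta.\tag9$$

We shall minimize the convex function
$$\Psi=X-\sum fs+\sum r\Delta+(\tfrac12+\nu)D+\nu^{-3}E.$$
By (9), every move satisfies
$$\Psi=\sum g\sigma+\tfrac12\sum(\omega-F)\Delta^2+\sum\rho\Delta+\nu D+\nu^{-3}E\ \ge\ \sum g\sigma+\tfrac\nu2D+\tfrac12\nu^{-3}E.\tag{10}$$
We also use $\sum|r\Delta|\le\sqrt D$ and $0\le\omega-F\le2|r|+N^{-2}$.

**A good move exists.** The move to $(\pi^c,f^c)$ has $|y_v|\le\delta$ and
$$\rho=-ry^-,\qquad g=f^c-fy^-,\qquad\sigma=s^c(1+y^+)-sy^-.$$
Put $X^c=\sum(f^cs+fs^c)$. Then $\sum g\sigma\le2\delta(X^c+1)$ and $|X-X^c|\le\delta X^c+2\delta$. So (9) gives $X^c+D\le O(1+\sqrt D)$, whence $X^c,D=O(1)$. Subsidy arcs have $\omega\ge t$, and (i) follows.

Mix this move, with weight $1-\nu^2$, with the null move. The result $w$ has $\sum g\sigma=O(\nu^2)$ and $E=O(\nu^4)$, so $\Psi(w)=O(\nu)$ by (10). It also has
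$$g-\nu^2f/2\ge f^c/2+\nu^2f/4,\qquad\sigma-\nu^2s/2\ge s^c/2+\nu^2s/4.\tag{11}$$

**Closed walks.** We next write $F$, up to negligible error, as a sum of weighted closed walks. Fix a maximum spanning tree for $\omega$, and let $V$ run upward through the powers of two. An arc is *heavy* while $\omega_a>\Theta V$, and *live* while $V/N^3\le\omega_a\le\Theta V$. Each arc is live for at most $\ell=O(\log^3N)$ values of $V$. We skip values with no live arc.

Maintain a circulation $Y$, in multiples of $V$, on the graph with the heavy arcs contracted. When arcs become live, those off the tree receive $F_a$ rounded, and those on the tree receive the values forced by conservation.

The arcs with $Y_a/V$ odd form closed walks. Subtract a flow $V$ along each walk, in a direction that does not increase
$$\sum_{\rm live}\ell_a|Y_a|/\omega_a,$$
where $\ell_a$ counts the remaining values of $V$ for which $a$ is live. This is possible because the two directions change the sum by opposite amounts.

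Off the tree, $|Y_a-F_a|=O(V)$ throughout. So every arc starts within $O(N\omega_a/\Theta)$ of $F_a$, and the sum receives $O(N\ell)$ in all. It follows that $Y_a=0$ when $a$ ceases to be live, since otherwise $|Y_a|/\omega_a>N^3$.

Give a step of a walk along arc $a$ the *size* $\tau=\max(1,V/\omega_a)$. Since every $\ell_a$ drops by one when $V$ doubles, the total size is $O(N\ell)$.

Close each walk in the original graph by *virtual* arcs across the heavy components, each with $\omega=V$ and $r=0$. The walks now sum to a circulation $\hat F$. It differs from $F$ by $O(N\omega/\Theta)$ on real arcs, and the ends of a virtual arc are joined by real arcs with $\omega>\Theta V$.

Apply (8) to $F-\hat F$ and use (7). This shows that moves for $F$ and moves for $\hat F$ convert into each other by changing $h_b$ or $\rho_b$, $b\in T$, by negligible multiples of $\lambda_b$. We change $h_b$ on choice arcs and $\rho_b$ on fixed arcs. The conversion requires only that $\lambda\Delta$ on real arcs and $\rho/\sqrt\omega$ on virtual arcs be moderate.

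**The layered space.** Both graphs have the nodes of the network, and the tension graph carries $y$.

The barrier coordinates are the flow $h/f$ and the tension $f\Delta$ on each choice arc, and two copies of each $y_v$. Layer $-1$ has the flow $(\rho-r)/\sqrt{\ell\omega}$ and the tension $\sqrt{\ell\omega}\,\Delta$ on each real or virtual arc.

For each walk let $\mathcal P_0$ be its sequence of steps. Obtain $\mathcal P_{j+1}$ from $\mathcal P_j$ by greedily merging consecutive segments as long as their total size is at most $k^{j+1}$. If $\mathcal P_j$ has at least two segments, it has at most $3(\text{size of the walk})/k^j$. In that case each segment $I$ gets an edge of layer $j$ in both graphs, from its first node to its last. The flow on this edge is scaled by $\sqrt{\tau_I/V}/k^{j+1}$, and the tension by $\sqrt{V/\tau_I}$.

Let $y_I$ be the value of $y$ at the first node of $I$, and let $I'\in\mathcal P_{j+1}$ contain $I$. The map $P_j$ prescribes the flow $V(y_I-y_{I'})$ on $I$. A step that runs against its arc also gets $V$ times its tension, in the first layer with $\tau\le k^{j+1}$. In that layer the step is still a segment.

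The prescribed flows over a step along $a$ telescope to $Vy_{a^-}$ minus a constant of the walk. So together they have the divergence of $\hat Fy^-$, and $Z_0$ is the set of moves for $\hat F$, with the null move at the origin.

By Cauchy–Schwarz, each of the two parts of $P_j$ has norm at most $1$, and (L1) holds. For (L2), transfer the flow of a segment to its children, or to its arc if $j=0$. This multiplies the norm by at most $k$. For $j=0$ these estimates use the fact that an arc occurs in at most $\ell$ steps.

We may take $M=k^d=O(N\ell)$, with $d$ large in terms of $\varepsilon$.

**Minimizing.** Let $\mathcal B$ be a nonempty set of choice arcs. Put $\beta_a=1+\nu S_0/(|\mathcal B|\ln N)$ on $\mathcal B$, and $\beta_a=1$ elsewhere. Define
$$\psi_a=\phi(g/f-\nu^2/2)+\phi\big(f(\sigma-\nu^2s/2)\big),$$
$$\Phi=S_0\Psi+\sum\beta_a\psi_a+\sum_{v,\pm}\phi\Big(\vartheta+\frac1{2N}\pm\Big(\frac{\pi_v(1+y_v)}{\bar\pi_v}-1\Big)\Big).$$

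At the null move $\Phi=O_\nu(S_0)$. At $w$, (11) gives $\psi_a\le11\ln N$, so $\Phi(w)\le b$ for some $b=O(\nu)S_0$. At both points all arguments of $\phi$ lie within $N^{\pm O(1)}$. We may take $\ell_{-1}^2=O_\nu(\ell S_0)$, and $|w_{-1}|^2=O(\ell)$. Thus (4) holds with distance parameter $S_0\bar Q$.

Lemma 3 returns a point with $\Phi\le O(\nu)S_0$, at distance at most $N^2$. The distance bound puts all arguments of $\phi$ between $-N^2/\Lambda$ and $2N^2\Lambda$. So the point converts to a move with
$$g\ge\nu^2f/3,\qquad\sigma\ge\nu^2s/3,\qquad|y_v|\le\delta,\tag{12}$$
and $\pi'$ lies in the enlarged box.

The distance bound also gives $\Psi\le N^3$. By (10), $g\sigma\le N^3$ and $X\le N^{O(1)}$, so all arguments of $\phi$ are at most $N^{O(1)}$. Hence $\psi_a\ge-4\ln N$, while the box terms are nonnegative.

It follows that $0\le\Psi\le O(\nu)$, and that the mean of $\psi_a$ over $\mathcal B$ is $O(\ln N)$, with absolute constants. So $g\sigma\ge N^{-c'}$ on half of $\mathcal B$, for an absolute $c'$.

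Start with $\mathcal B$ the set of all choice arcs, repeat on the arcs that remain, and average the $O(\log N)$ moves. The average satisfies (12) and $\Psi=O(\nu)$, and it has $g\sigma\ge N^{-c'-1}$ on every choice arc.

**The new state.** By (12), $f's'$ is within a factor $2$ of $g\sigma$. So $\sum f's'=O(\nu)$ by (10). Also $f'\ge\nu^2f/6$ on all arcs, and
$$\sum r'^2/\omega\le2E+2\delta^2=O(\nu^4).$$
If $f\ge\omega/2$, the new error term of the gap is at most $12\nu^{-2}r'^2/\omega$. Otherwise $\omega\le16r^2/\omega+4N^{-2}$, and the term is at most $|r'|\le\nu\omega+r'^2/(\nu\omega)$. The new gap is therefore $O(\nu)\le1/4$.

Finally $D,X=O(1)$, which with (12) shows that the new state is $O(\log N)$-near. ∎

### 3.6 The algorithm

**Theorem 2.** For every fixed $\varepsilon>0$, a deterministic algorithm finds an exact rational equilibrium or a reduction in $O(n(NB)^{1+\varepsilon})$ bit operations.

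*Proof.* Let $L=Cn(B+\log N)$, with $C$ a large constant.

**The start.** Take $t=2^{B+1}N$ and $\gamma=N^2t$. Put $\pi_j=1-1/N$ and $\pi_i=(1-2/N)/\max_ju_{ij}$. Put $f=t$ on the choice arcs and $r=-f$ on all arcs. This is a state. In a $(t,0)$-solution every good sends flow to the bank, so $\pi$ is within a factor $1+O(1/N)$ of $\pi(t)$.

**Rounds.** A *round of the first kind* begins with $\pi$ within a factor $1+o(1)$ of $\pi(t)$. Reduce $t$ by a fraction between $\delta/30$ and $\delta/20$, to a short floating point number. Absorb the change in $r$ on the subsidy arcs, and reset $\gamma=N^2t$. Then apply Lemma 5, $O(\log N)$ times, until $\gamma\le t/N^2$.

Use the box about the initial $\pi$, starting with radius $\delta/8$. By Lemma 1 with $\kappa=N^{-3}$, it contains all the solutions $\pi^c$ that occur. By Lemma 5(i), the round ends with $\pi$ again within $1+o(1)$ of $\pi(t)$.

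After $O(L)$ such rounds, $t\le2^{-4L}$. Then keep $t$ fixed and perform $O(L)$ *rounds of the second kind*. Each is a single step, with the box centred at the current $\pi$. Stop when $\gamma\le2^{-8L}t$. Lemma 5(i), and Lemma 1 with $\kappa=\sqrt{\gamma/t}$, now put $\pi$ within $2^{-3L}$ of $\pi(t)$.

**Precision.** Let $P_j=2^j\log^4N$. We define a procedure that takes a $P_j$-approximation, performs $2^j$ rounds, and returns a $P_j/2$-record.

For $j=0$, apply Lemma 4 after each step. This loses $O(\log^2N)$ bits in the round.

For $j>0$, call the procedure for $j-1$ on truncated data, and apply Lemma 4 at the full available precision. Do the same for the second half of the rounds. Compose the two records by $m=m_1m_2$ and $d=d_1m_2^++m_1^-d_2$.

The states involved are $O(2^j\log^2N)$-near, so only $o(P_j)$ bits are lost. The perturbations made by Lemma 4 between two steps have a negligible sum, and the margins in Lemma 5 absorb them.

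Each level of the recursion costs $NL\log^{O(1)}(NL)$ bit operations. The $O(L\log N)$ steps cost $LN^{1+\varepsilon/2}\log^{O(1)}(NL)$ in all, allowing for floating point exponents. The final record gives $\pi$ to more than $3L$ bits.

**Exact prices.** Take a $(t,0)$-solution for the final $t$. On each choice arc impose zero slack if this solution has positive flow there, and zero flow otherwise. With the other conditions of $(*)$, this defines a polytope in $(\pi,f,t')$, $0\le t'\le1$.

The columns of $f$ are totally unimodular, and there are only $n+1$ other columns. So each vertex has a common denominator at most $2^L$. In particular it has $t'=0$ or $t'\ge2^{-L}$. Hence $\pi(t)$ is within $2^Lt$ of the $\pi$-part $\hat\pi$ of a point with $t'=0$.

All points with $t'=0$ have the same $\hat\pi$. Otherwise, averaging two of them with our solution would give two different vectors $\pi(t/2)$. So $\hat\pi$ belongs to a vertex.

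Continued fractions [16] recover $\hat\pi$ and its common denominator from our approximation in $nL\log^{O(1)}L$ bit operations. Some arc $j\to0$ carries flow at $t$, so $\hat\pi_j=1$ for that good.

**Exact flows.** Find the arcs that are tight for $\hat\pi$. What remains is a feasible transportation problem with $O(L)$-bit integer supplies. Bit scaling reduces it to $O(L)$ maximum flow problems, each of value at most $n$.

Residual capacities may thus be capped at $n$. One that exceeds $2n$ stays above $2n$ and need not be tracked. Each problem takes deterministic time $N^{1+o(1)}$ [3], and the flows are summed at the end.

We obtain a $(0,0)$-solution, and Theorem 1 applies. ∎

## 4. An Example

Take $k$ traders and $k$ goods, and put $K=2^B-1$ with $B\ge2$. Trader $j$ wants only good $j$. Trader $\min(j+1,k)$ owns $K$ units of good $j$, and trader $\max(j-1,1)$ owns one unit. Here $n=2k$ and $N=3k$.

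All equilibrium prices are positive. Balancing the money that crosses between $\{1,\dots,j\}$ and the rest gives
$$p_{j+1}=Kp_j.$$
However they are normalized, these prices occupy $\Omega(n^2B)$ bits as fractions. Theorem 2 solves every market with $N=O(n)$ in $O(n^{2+\varepsilon}B^{1+\varepsilon})$ bit operations.

## 5. Acknowledgment

The model and the notion of reducibility are Gale's [4]. Theorem 1, and the idea of reaching the homogeneous system through an inhomogeneous one, are Eaves's [1].

Polynomial time was first reached by Jain [5]. Ye [6] needs $O(n^4\mathcal L)$ arithmetic operations, where $\mathcal L$ is the bit length of the data. The combinatorial method of Duan and Mehlhorn [7] was brought to $O(n^7(B+\log n)^3)$ for general endowments by Chaudhury and Mehlhorn [8]. Garg and Végh [9] gave a strongly polynomial algorithm, with $O(n^9N\log^2n)$ operations when each trader owns one good. Theorem 2 gives $O(n^{3+2\varepsilon}B^{1+\varepsilon})$ bit operations even on dense markets.

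Several ideas are borrowed.

- Identity (9) is a local form of the convexity found by Devanur, Garg and Végh [10].
- Progress by minimum ratio cycles is due to Chen et al. [11]. We rely on the data structures of [2] and [3].
- The operator taking $y$ to the divergence of $Fy^-$ is an Eulerian Laplacian when $F\ge0$. Cohen et al. [12] solved such linear systems by a multilevel recursion.
- The closed walks adapt Cohen's flow rounding [13].
- Lemma 3 combines Frank–Wolfe steps [14] with the classical perceptron argument.
- Correcting residuals in stages, as in Lemma 2, is in the spirit of Sherman [15].
- The recursion on precision follows the pattern of fast continued fraction algorithms [16].

## 6. Comments

The algorithm is not a pivoting method, and its constants depend very badly on $\varepsilon$. Its number of arithmetic operations depends on $B$, so it does not replace [9] as a strongly polynomial result. The example establishes near optimality only for sparse markets with prices written out in full. We do not know whether dense markets can be solved exactly in $n^{3-\Omega(1)}B^{1+o(1)}$ bit operations.

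## 7. References

[1] B. C. Eaves, "A Finite Algorithm for the Linear Exchange Model," Cowles Foundation Discussion Paper 389, 1975.

[2] L. Chen, R. Kyng, Y. P. Liu, S. Meierhans and M. Probst Gutenberg, "Almost-Linear Time Algorithms for Incremental Graphs: Cycle Detection, SCCs, s-t Shortest Path, and Minimum-Cost Flow," STOC 2024, arXiv:2311.18295.

[3] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg and S. Sachdeva, "Almost-Linear Time Algorithms for Decremental Graphs: Min-Cost Flow and More via Duality," FOCS 2024, arXiv:2407.10830.

[4] D. Gale, "Price Equilibrium for Linear Models of Exchange," RAND Report P-1156, 1957.

[5] K. Jain, "A Polynomial Time Algorithm for Computing an Arrow–Debreu Market Equilibrium for Linear Utilities," SIAM J. Comput. 37, 2007.

[6] Y. Ye, "A Path to the Arrow–Debreu Competitive Market Equilibrium," Math. Programming 111, 2008.

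[7] R. Duan and K. Mehlhorn, "A Combinatorial Polynomial Algorithm for the Linear Arrow–Debreu Market," arXiv:1212.0979.

[8] B. R. Chaudhury and K. Mehlhorn, "Combinatorial Algorithms for General Linear Arrow–Debreu Markets," arXiv:1810.01237.

[9] J. Garg and L. A. Végh, "A Strongly Polynomial Algorithm for Linear Exchange Markets," STOC 2019, arXiv:1809.06266.

[10] N. R. Devanur, J. Garg and L. A. Végh, "A Rational Convex Program for Linear Arrow–Debreu Markets," arXiv:1307.8037.

[11] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum Flow and Minimum-Cost Flow in Almost-Linear Time," FOCS 2022.

[12] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford and A. Vladu, "Almost-Linear-Time Algorithms for Markov Chains and New Spectral Primitives for Directed Graphs," STOC 2017.

[13] E. Cohen, "Approximate Max-Flow on Small Depth Networks," SIAM J. Comput. 24, 1995.

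[14] M. Frank and P. Wolfe, "An Algorithm for Quadratic Programming," Naval Res. Logist. Quart. 3, 1956.

[15] J. Sherman, "Generalized Preconditioning and Undirected Minimum-Cost Flow," SODA 2017.

[16] A. Schönhage, "Schnelle Berechnung von Kettenbruchentwicklungen," Acta Informatica 1, 1971.
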